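# Finitely many moving eigenvalues in the Rubinstein–Sternberg model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearization of the Rubinstein–Sternberg equation about a stationary solution $u$ is a rank one perturbation of $\Delta+f'(u)$. For one family of elliptic function fronts, Anastasio, Barreiro and Bronski found that the perturbation moves just two eigenvalues. We ask when it moves only finitely many, assuming that $f'(u)$ is not constant. On an interval, with $f$ meromorphic in $\mathbb C$, this happens exactly when $f$, less the mean of $f(u)$, is a translate of an odd cubic. On a smooth bounded planar domain, with $f$ merely $C^1$, it forces the domain to be a disc or an annulus and $u$ to be radial. Both cases occur, but never for polynomial $f$. In higher dimensions we prove the same symmetry for analytic boundaries, under an explicit nondegeneracy condition on $f$. For $f(u)=u-u^3$, the sn solutions on an interval are the only examples on smooth bounded domains of any dimension.

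**Keywords:** Rank one perturbations, nonlocal Allen–Cahn equation, Lamé operator, overdetermined problems

## Introduction

This paper concerns the eigenvalue problem

$$
{\bf H}_\rho v=\Delta v+f'(u)v-\frac{\rho}{|\Omega|}\int_\Omega f'(u)\,v\,dx=\lambda v,\qquad \partial_\nu v=0\ \text{ on }\partial\Omega. \tag{1}
$$

Throughout, $\Omega\subset\mathbb R^n$ is a bounded connected domain with $C^\infty$ boundary, $f\in C^1(\mathbb R)$, and $u\in C^2(\overline\Omega)$ solves

$$
\Delta u+f(u)=\kappa,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega. \tag{2}
$$

The constant $\kappa$ is necessarily the mean of $f(u)$. Thus $u$ is a stationary solution of the phase separation model of Rubinstein and Sternberg [1], and (1) with $\rho=1$ is its stability problem.

In the terminology of Freitas [2], some eigenvalues of ${\bf H}={\bf H}_0$ are *fixed* as $\rho$ varies, and the others are *moving*. Anastasio, Barreiro and Bronski [3, §4] studied the front $\operatorname{sn}(x,k)$ of the cubic equation on an interval. They found that only two eigenvalues move, so that stability is decided by a $2\times2$ matrix. They remarked that this is not to be expected for a generic nonlinearity.

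We ask exactly when such a reduction is possible. *For which nonlinearities, solutions and domains do only finitely many eigenvalues move?* Leaving aside the case of constant $f'(u)$, we obtain the following answers.

- On an interval, with $f$ meromorphic in $\mathbb C$, the number is finite exactly when $f-\kappa$ is an odd cubic about some point (Theorem 1).
- On an interval, with $f\in C^1$, an infinite family of solutions with a common interval of values and a bounded number of moving eigenvalues forces $f$ to be cubic there (Theorem 2).
- In the plane, with $f\in C^1$, finiteness forces $\Omega$ to be a disc or an annulus and $u$ to be radial. The analogue holds for $n\ge3$ if $\partial\Omega$ is analytic and $f$ avoids one explicit degeneracy (Theorem 3).
- For polynomial $f$ in the plane, and for quadratic or cubic $f$ in every dimension $n\geq 2$, infinitely many eigenvalues always move (Theorem 4).

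The closest earlier results, besides [3], are the explicitly solvable spike problems of Nec and Ward [4] and of Moyles, Tse and Ward [5]. These give examples of exact reduction, whereas our main concern is with necessary conditions. Cygan et al. [6, Theorem 5.5] allow for finitely many moving eigenvalues as a separate case in a related model. We know of no earlier classification.

In §1 we restate the question in terms of the functions ${\bf H}^k{\bf 1}$. We treat the interval in §2 and higher dimensions in §3. Polynomial nonlinearities are the subject of §4, and §5 constructs examples in which finitely many eigenvalues move.

## 1. Basic Calculations

Put $V=f'(u)$, so that ${\bf H}=\Delta+V$ and ${\bf H}{\bf 1}=V$. Write ${\bf 1}=\sum_j\phi_j$, where the $\phi_j$ are the nonzero projections of ${\bf 1}$ onto the eigenspaces of ${\bf H}$. The corresponding eigenvalues $\lambda_j$ are distinct. Let $X$ be the closed span of the $\phi_j$.

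**Definition 1.** The *order* of $u$ is $N=\dim X$. We call $u$ *nontrivial* if $V$ is not constant, or equivalently if $N\ge2$.

The next lemma shows that the moving eigenvalues are the nonzero $\lambda_j$. Their number is therefore $N$ or $N-1$.

**Lemma 1.** *We have ${\bf H}_\rho={\bf H}_\rho|_X\oplus{\bf H}|_{X^\perp}$. If $\rho\ne0$ and $\lambda_j\neq0$, then $\lambda_j$ is not an eigenvalue of ${\bf H}_\rho|_X$.*

*Proof.* Both ${\bf 1}$ and $V=\sum\lambda_j\phi_j$ lie in $X$, which gives the splitting. Suppose that $v\in X$ and ${\bf H}_\rho v=\lambda_jv$. Pairing with $\phi_j$ gives $\langle V,v\rangle=0$, so ${\bf H}v=\lambda_jv$ and $v$ is a multiple of $\phi_j$. Since $\langle V,\phi_j\rangle=\lambda_j\|\phi_j\|^2\ne0$, we get $v=0$. ∎

We use unique continuation [7] in the following form. A function $\xi\in C^2(\overline\Omega)$ with $|\Delta\xi|\le C|\xi|$ vanishes identically if $\xi$ and $\partial_\nu\xi$ vanish on an open piece of $\partial\Omega$.

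**Lemma 2.** *Suppose that $u$ has finite order.*

1. *The functions $u$ and $V$ are smooth on $\overline\Omega$ and real analytic in $\Omega$. If $\partial\Omega$ is analytic, then $V$ is analytic up to the boundary.*
2. *The functions $\psi_k=(\Delta+V)^k1$, $k\geq0$, span $X$. In particular $\partial_\nu\psi_k=0$ for every $k$.*
3. *If $u$ is nontrivial, then $V$ does not agree with a constant to infinite order along any open piece of $\partial\Omega$.*

*Proof.* The $\phi_j$ are $C^{1,\alpha}$ and solve the polynomial elliptic system

$$
\Delta\phi_j=\Big(\lambda_j-\sum_i\lambda_i\phi_i\Big)\phi_j,\qquad\partial_\nu\phi_j=0. \tag{3}
$$

Such solutions are smooth up to a smooth boundary, analytic in the interior, and analytic up to an analytic boundary [8, Chapter 6]. The same then holds for $V$. The identity $\nabla(f(u))=V\nabla u$ lets us bootstrap (2), so $u$ is smooth. It is analytic in $\Omega$ because $(\Delta+V)\partial_iu=0$.

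Part 2 follows from $\psi_k=\sum\lambda_j^k\phi_j$.

For part 3, suppose that $V-c$ vanishes to infinite order on a piece of the boundary. Then so does each $\psi_k-c^k$. By part 2, each $\phi_j$ agrees there to infinite order with a constant $d_j$, and (3) gives $(\lambda_j-c)d_j=0$. Since $N\ge2$, some $d_j$ is zero. Unique continuation then gives $\phi_j=0$, a contradiction. ∎

## 2. The interval

Let $u$ be a nonconstant solution on an interval, and let $J$ be the interior of its range. Fix a primitive $F$ of $f$. For some constant $E$,

$$
u_x^2=R(u),\qquad R(z)=2E+2\kappa z-2F(z).
$$

The solution is symmetric about each critical point, so it traverses $J$ monotonically between consecutive critical points.

Suppose that $u$ has finite order. Then $f$ is analytic on $J$ by Lemma 2. In the variable $z=u(x)$ the operator ${\bf H}$ becomes

$$
\mathcal LG=RG''+\tfrac12R'G'-\tfrac12R''G. \tag{4}
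$$

Hence the functions $G_k=\mathcal L^k1$ span a finite dimensional space. We study this condition in the complex plane.

**Lemma 3.** *Let $R$ be holomorphic on a disc, with $R''$ not constant, and suppose that the $G_k$ span a finite dimensional space $Y$. Assume one of the following:*

1. *$R'$ extends to a meromorphic function on $\mathbb C$;*
2. *for some $z_*\in\mathbb C$, $R''$ extends to an entire function of $\tau=\sqrt{z-z_*}$.*

*Then $R=r_4(z-c)^4+r_2(z-c)^2+r_0$ with $r_4\ne0$.*

*Proof.* A linear relation among the $G_k$ survives analytic continuation. So there is no sequence of points along which $G_{k+1}/G_k\to\infty$ for every $k$. We also note that

$$
R=rz^q\quad\Longrightarrow\quad\mathcal Lz^s=r\,(s+q-1)\Big(s-\frac q2\Big)z^{s+q-2}. \tag{5}
$$

For $s=j(q-2)$, the factor $s-q/2$ vanishes only if $(2j-1)(q-2)=2$.

*There are no poles.* In case 1, suppose that $R'$ has a pole, say at $0$. Near it, $R=M+b\log z$ with $M$ meromorphic. Let $z\to0$ along a ray.

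If $M\sim rz^q$ with $q<0$, neither factor in (5) vanishes for $s=j(q-2)$, $j\ge0$. So $G_k$ is asymptotic to a nonzero multiple of $z^{k(q-2)}$. If $M$ is regular, then $b\ne0$, and induction gives

$$
G_k\sim\tfrac12(2k-1)!\,b^k(\log z)^{k-1}z^{-2k},\qquad k\ge1.
$$

Both alternatives are impossible. Thus $R$ is entire, and case 1 reduces to case 2.

*The function $R$ is a polynomial in $\tau$.* Take $z_*=0$. Since $dz=2\tau\,d\tau$, the function $R$ is entire in $\tau$. Suppose that it is transcendental. The Wiman–Valiron theorem [9] gives points $\tau_m\to\infty$, at which $|R|$ attains its maximum on $|\tau|=|\tau_m|$, and integers $\nu_m\to\infty$, such that

$$
\partial_\tau^jR=(1+o(1))(\nu_m/\tau_m)^jR\quad\text{at }\tau_m
$$

for each fixed $j$. It follows that $\partial_z^jR=(1+o(1))\mu_m^jR$ there, with $\mu_m=\nu_m/(2\tau_m^2)$.

Each monomial of $G_k$ has $k$ factors of $R$, carrying $2k$ derivatives in all. Therefore $G_k=(e_k+o(1))(\mu_m^2R)^k$, where $e_k$ is the sum of the coefficients. Substituting $R=e^z$ in (4) shows that

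$$
e_k=\prod_{j=0}^{k-1}(j+1)\big(j-\tfrac12\big)\ne0.
$$

The maximum modulus grows faster than any power, so $\mu_m^2R\to\infty$. This is again impossible.

*The polynomial is an even quartic.* We now know that $R$ is a finite sum of terms $r_\sigma z^\sigma$ with $\sigma\in\{0,1,2,\frac52,3,\dots\}$. Its degree $q$ exceeds $2$. By (5), the degrees of the $G_k$ are unbounded unless $(2j-1)(2q-4)=4$ for some integer $j\geq0$. This forces $q=4$.

For $q=4$, the operator $\mathcal L$ raises every degree $s\ge0$ by exactly two, except for $s=2$. So $Y$ has no element of degree $1$ and none of degree greater than $2$.

Suppose that $R$ contains half-integer powers, and let $\sigma\in\{\frac52,\frac72\}$ be the largest. The coefficient of $z^\sigma$ in $-2G_2=RR''''+\frac12R'R'''-\frac12(R'')^2$ is

$$
r_4r_\sigma(\sigma+1)(\sigma+2)(\sigma-3)(\sigma-4)\ne0.
$$

Then $G_2$ has degree greater than $2$, which is impossible. After a translation we therefore have $R=r_4z^4+r_2z^2+r_1z+r_0$, and

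$$
\mathcal L1=-6r_4z^2-r_2,\qquad\mathcal Lz^2=3r_2z^2+3r_1z+2r_0. \tag{6}
$$

Thus $r_1z\in Y$, so $r_1=0$. ∎

Conversely, if $R$ is an even quartic about $c$, then (6) shows that $\operatorname{span}\{1,(u-c)^2\}$ is invariant under ${\bf H}$. Since $f-\kappa=-R'/2$, we have proved the following.

**Theorem 1.** *Let $u$ be a nontrivial solution on an interval, and suppose that $f$ agrees on $J$ with a function meromorphic in $\mathbb C$. Then $u$ has finite order if and only if*

$$
f(z)-\kappa=\alpha(z-c)+\beta(z-c)^3\quad\text{on }J
$$

*for some real $\alpha$, $c$ and $\beta\ne0$. In that case the order is two.*

For example, every nonconstant solution has infinite order when $f(u)=\sin u$, $e^u-u$ or $u^2-u$.

Meromorphy cannot be weakened to real analyticity, as we show in §5. However, the fronts in [3] form a family, with one member for each sufficiently long interval. For families no analyticity assumption is needed.

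**Theorem 2.** *Let $f\in C^1(\mathbb R)$ and $N<\infty$. Suppose that there are infinitely many nonconstant solutions of order at most $N$, on intervals of any lengths, with distinct pairs $(E,\kappa)$. Suppose also that their ranges contain a common open interval. Then $f$ is a polynomial of degree at most three on the union of these ranges.*

*Proof.* The function $F$ is analytic on the common interval, so it extends holomorphically to a disc. On that disc, define (4) for all $(E,\kappa)\in\mathbb C^2$:

$$
\mathcal L_{E,\kappa}=\mathcal L_{0,0}+2(E+\kappa z)\partial_z^2+\kappa\,\partial_z.
$$

Each $G_k$ is a polynomial in $(E,\kappa)$ whose coefficients are functions of $z$. Let $Y_{E,\kappa}$ be the span of the $G_k$.

The condition $\dim Y_{E,\kappa}\le N$ says that $\det\big(G_k(z_i)\big)_{i,k=0}^N=0$ for all choices of points $z_i$. It therefore defines an algebraic subset of $\mathbb C^2$. This set is infinite, so it contains a curve and is unbounded. Choose points $p_m=(E_m,\kappa_m)$ in it with $|p_m|\to\infty$ and $p_m/|p_m|\to(E_*,\kappa_*)$.

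All the spaces $Y_{p_m}$ lie in one finite dimensional space, spanned by the coefficients of $G_0,\dots,G_{N-1}$. By compactness of the Grassmannians, a subsequence converges to a subspace $Y_*$. This subspace contains $G_1=f'$, and it is invariant under

$$
\mathcal L_*=\lim_{m\to\infty}|p_m|^{-1}\mathcal L_{p_m}=2(E_*+\kappa_*z)\partial_z^2+\kappa_*\partial_z.
$$

Hence some nonzero polynomial in $\mathcal L_*$ annihilates $f'$.

If $\kappa_*=0$, this is an equation with constant coefficients, and $f'$ is entire. If $\kappa_*\ne0$, put $\tau=\sqrt{z+E_*/\kappa_*}$ on a smaller disc. Then $\mathcal L_*=\frac12\kappa_*\partial_\tau^2$, and $f'$ is entire in $\tau$.

In both cases, either $f'$ is constant or Lemma 3 applies to any one of the given solutions. So $f$ is a polynomial of degree at most three on the disc. Analyticity extends this identity to each range. ∎

**Corollary 1.** *If $f\in C^1(\mathbb R)$ agrees with a polynomial of degree at most three on no interval, then at most countably many pairs $(E,\kappa)$ carry a nonconstant solution of finite order on an interval.*

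*Proof.* Among uncountably many such solutions, infinitely many would have the same order and share an interval of values with rational endpoints. ∎

## 3. Two and more dimensions

In this section $n\ge2$, and $u$ is a nontrivial solution of finite order. The obstruction now comes from the boundary conditions $\partial_\nu\psi_k=0$.

Every component of $\partial\Omega$ has an open piece on which the second fundamental form $\mathrm{II}$ is definite, for instance near a point farthest from the origin.

**Lemma 4.** *The gradient of $u$ vanishes at every boundary point where $\mathrm{II}$ is definite.*

*Proof.* Suppose that $\nabla u(p)\ne0$ at such a point. This gradient is tangential, so $u$ maps a small boundary neighborhood of $p$ onto an open interval $I$. Since $u$ and $V$ are smooth, $f'$ is smooth on $I$.

Differentiating the Neumann condition gives the identity $\partial_\nu|\nabla u|^2=-2\,\mathrm{II}(\nabla u,\nabla u)$, familiar from [10, 11]. For any smooth function $G$ on $I$ it follows that, near $p$,

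$$
\partial_\nu(\Delta+V)G(u)=-2G''(u)\,\mathrm{II}(\nabla u,\nabla u). \tag{7}
$$

Take $G=f'$. The condition $\partial_\nu\psi_2=0$ shows that $f''$ equals a constant $\beta$ on $I$. We have $\beta\neq0$, because $V$ is analytic and not constant.

Near $p$ we then have $\psi_2=G(u)$ with $G=(f')^2-\beta(f-\kappa)$. Here $G''=\beta^2$, so (7) contradicts $\partial_\nu\psi_3=0$. ∎

Constant Dirichlet data and zero Neumann data do not by themselves force symmetry, even for linear $f$ [12, 13]. We need the later conditions $\partial_\nu\psi_k=0$ as well.

Let $\Gamma$ be a connected open piece of $\partial\Omega$ on which $\nabla u=0$, and let $u_0$ be the value of $u$ there. The number $a=\kappa-f(u_0)$ is nonzero, since otherwise unique continuation would give $u\equiv u_0$.

Let $t$ be the distance to the boundary, and let $h=\Delta t|_\Gamma$. Up to sign, $h$ is the sum of the principal curvatures. The function $w=(u-u_0)/a$ satisfies

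$$
\Delta w=1-\int_0^wf'(u_0+a\sigma)\,d\sigma,\qquad w=\frac{t^2}2-\frac{h\,t^3}6+O(t^4). \tag{8}
$$

Near $\Gamma$, therefore, $\sqrt w$ is $t$ times a smooth positive function. Since $V=f'(u_0+aw)$ is smooth, it has an asymptotic expansion with *constant* coefficients,

$$
V\sim c_0+\sum_{\gamma\in\{1,\frac32,2,\dots\}}c_\gamma w^\gamma. \tag{9}
$$

The power $w^{1/2}$ is absent because $\partial_\nu V=0$. By Lemma 2, some $c_\gamma$ with $\gamma\geq1$ is nonzero.

Put ${\bf K}=\Delta+V-c_0$ and $\ell_k(\varphi)=\partial_t{\bf K}^k\varphi|_\Gamma$. Then $\ell_k$ annihilates smooth functions that are $O(t^{2k+2})$. Also $\ell_k(1)=0$ for all $k$, by Lemma 2. Since ${\bf K}1=V-c_0$, we obtain

$$
\sum_{1\le\gamma\le k+\frac12}c_\gamma\,\ell_k(w^\gamma)=0,\qquad k=1,2,\dots \tag{10}
$$

We first compute the last two terms of this sum. For a function $b$ on $\Gamma$, extended constantly along normals,

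$$
\Delta(bt^m)=m(m-1)bt^{m-2}+mhb\,t^{m-1}+O(t^m).
$$

Induction gives $\partial_t\Delta^k(bt^{2k+1})=(2k+1)!\,b$ and $\partial_t\Delta^kt^{2k}=k(2k)!\,h$ on $\Gamma$. We also have $w^k=2^{-k}t^{2k}\big(1-\frac k3ht+O(t^2)\big)$. The potential $V-c_0=O(t^2)$ does not contribute at this order, so

$$
\begin{aligned}
\ell_k(w^k)&=-A_kh, & A_k&=\tfrac23k(k-1)\,2^{-k}(2k)!,\\
\ell_k(w^{k+1/2})&=B_k, & B_k&=2^{-k-1/2}(2k+1)!.
\end{aligned} \tag{11}
$$

In particular $A_1=0$, $A_2=8$ and $A_3=360$. The case $k=1$ of (10) gives $c_{3/2}=0$.

For the first term of (10), note that (8) and (9) give ${\bf K}w\sim1-c_0w+\sum_\gamma\frac\gamma{\gamma+1}c_\gamma w^{\gamma+1}$. Hence

$$
\ell_k(w)=-c_0\,\ell_{k-1}(w)+\sum_{\gamma\ge1}\frac{\gamma}{\gamma+1}\,c_\gamma\,\ell_{k-1}(w^{\gamma+1}). \tag{12}
$$

It follows that $\ell_1(w)=\ell_2(w)=0$ and $\ell_3(w)=-4c_1h$.

These formulas determine $h$, except in the following situation.

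**Definition 2.** The pair $(f,\kappa)$ is *exceptional at* $z_0$ if $f(z_0)\ne\kappa$ and, for some $b\ne0$,

$$
f'(z)=f'(z_0)+b(z-z_0)+\frac{b^2(z-z_0)^3}{90\,(f(z_0)-\kappa)}+O(|z-z_0|^4)
$$

as $z\to z_0$ from at least one side. For smooth $f$ this means that

$$
f'''(z_0)=0,\qquad15\,(f(z_0)-\kappa)\,f''''(z_0)=f''(z_0)^2\ne0.
$$

**Lemma 5.** *If $(f,\kappa)$ is not exceptional at $u_0$, then $h$ is constant on $\Gamma$. If in addition $f\in C^\infty$, then $h=0$ on $\Gamma$.*

*Proof.* There are three cases.

- Suppose that $c_1=0$. Let $k\ge2$ be the integer part of the least $\gamma\geq1$ with $c_\gamma\ne0$. Then (10) reads $A_kc_kh=B_kc_{k+1/2}$. Here $c_k\ne0$, since otherwise both coefficients would vanish.
- Suppose that $c_1\ne0$ and $c_2\ne0$. Then (10) with $k=2$ reads $8c_2h=B_2c_{5/2}$.
- Suppose that $c_1\ne0$ and $c_2=0$. Then $k=2$ gives $c_{5/2}=0$, and $k=3$ gives $(4c_1^2+360c_3)h=B_3c_{7/2}$. If the coefficient of $h$ vanishes, then $c_3=-c_1^2/90$ and $c_{7/2}=0$. This is the exceptional case, with $b=c_1/a$.

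Outside the exceptional case, $h$ is therefore a constant multiple of some $c_{k+1/2}$. These coefficients vanish when $f$ is smooth. ∎

In the plane, the next two equations of (10) settle the exceptional case too.

**Lemma 6.** *If $n=2$, then $h$ is constant on $\Gamma$ for every $f\in C^1(\mathbb R)$.*

*Proof.* By the previous proof we may assume that $c_1\ne0$, $c_{3/2}=c_2=c_{5/2}=0$ and $c_3=-c_1^2/90$. Let $s$ be arc length on $\Gamma$, and let primes on $h$ denote $d/ds$. Then

$$
\Delta=\partial_t^2+\frac h{1+th}\,\partial_t+\Big(\frac1{1+th}\,\partial_s\Big)^2.
$$

Equations (8) and (9) determine the Taylor series of $w$ in $t$ recursively. Its coefficients are polynomials in $h,h',h'',\dots$, and each monomial contains an even total number of $s$-derivatives. The same is true of each $\ell_k(w^\gamma)$.

Give $h^{(j)}$ weight $j+1$, give $t$ weight $-1$, and give constants weight $0$. Then $\Delta$ raises weights by two. The part of $w$ of highest weight has weight $-2$. It is the formal solution $W$ of

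$$
\Delta W=1,\qquad W=O(t^2).
$$

Since $V-c_0$ has weight at most $-2$, the polynomial $\ell_k(w^\gamma)$ has weight at most $2k+1-2\gamma$. Its part of that weight is $\partial_t\Delta^kW^\gamma|_\Gamma$. By induction on (12), $\ell_k(w)$ equals $\frac12c_1\partial_t\Delta^{k-1}W^2|_\Gamma$ plus terms of weight less than $2k-5$.

Equation (10) thus takes the form

$$
c_1^2\,T_k+(\text{terms of weight}<2k-5)=0,\qquad T_k=\partial_t\Big(\tfrac12\Delta^{k-1}W^2-\tfrac1{90}\Delta^kW^3\Big)\Big|_\Gamma.
$$

In the Appendix we compute

$$
T_4=-\tfrac{16}5\big(h''-42h^3\big),\qquad T_5=-\tfrac{512}3\big(13h^2h''-10h(h')^2-96h^5\big). \tag{13}
$$

For $k=4$, parity shows that the lower terms form a polynomial in $h$ of degree at most two. Multiplying this equation by $h'$ and integrating, we obtain

$$
h''=42h^3+Q_2(h),\qquad(h')^2=21h^4+Q_3(h),
$$

where $Q_j$ has constant coefficients and degree at most $j$.

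For $k=5$, the lower terms are polynomials in $h$, $h''$ and $(h')^2$ of weight at most four. Substitution turns this equation into a polynomial equation for $h$ of degree five. Its leading coefficient is a nonzero multiple of

$$
13\cdot42-10\cdot21-96=240.
$$

So $h$ takes only finitely many values, and it is constant. ∎

**Theorem 3.** *Let $f\in C^1(\mathbb R)$, and let $u$ be a nontrivial solution of finite order. Assume one of the following:*

1. *$n=2$;*
2. *$n\ge3$, $\partial\Omega$ is analytic, and $(f,\kappa)$ is not exceptional at any boundary value of $u$.*

*Then $\Omega$ is a ball or the region between two concentric spheres, and $u$ is radial.*

*Proof.* Let $\Sigma$ be a component of $\partial\Omega$. We first show that $\Sigma$ is a sphere on which $\nabla u=0$.

In case 1, Lemmas 4 and 6 show that $h$ is constant on each component of the nonempty open set $\{h\ne0\}\subset\Sigma$. By continuity such a component is also closed, so it is all of $\Sigma$. Hence $\Sigma$ is a circle, and Lemma 4 applies at each of its points.

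In case 2, Lemma 4 shows that $V$ is constant on an open piece of $\Sigma$. By analyticity it is constant on all of $\Sigma$. If $u$ were not constant on $\Sigma$, then $f'$ would be constant on an interval of its values. Then $V$ would be constant on an open subset of $\Omega$, which is impossible. So $\nabla u=0$ on $\Sigma$, and Lemma 5 applies with $\Gamma=\Sigma$. A compact connected embedded hypersurface of constant mean curvature is a sphere, by Alexandrov's theorem [14].

Now place the origin at the center of $\Sigma$. Each function $\xi=x_i\partial_ju-x_j\partial_iu$ solves $\Delta\xi+V\xi=0$ and has zero Cauchy data on $\Sigma$. So it vanishes, and $\nabla u(x)$ is parallel to $x$ throughout $\Omega$.

If two boundary spheres had different centers, then $\nabla u$ would vanish off the line joining them, and $u$ would be constant. The spheres are therefore concentric, and the theorem follows. ∎

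Reading curvature from a boundary expansion and then applying Alexandrov's theorem is a strategy known from overdetermined heat flow; see Magnanini and Sakaguchi [15], and also Savo [16]. Here the potential is itself unknown, and each equation in (10) brings two new constants. This is why the degenerate case of Definition 2 arises.

## 4. Example: polynomial nonlinearities

**Theorem 4.** *Let $f$ be a polynomial of degree $d\ge2$, and let $u$ be a nonconstant solution of (2) in dimension $n\ge2$. Then $u$ has infinite order if $n=2$ or if $d\le3$. In the remaining cases it has infinite order unless $\kappa$ is one of at most $d-3$ numbers depending only on $f$.*

*Proof.* The solution is nontrivial. Suppose that it has finite order. Since $h\ne0$ where $\mathrm{II}$ is definite, Lemmas 4 and 5 show that $(f,\kappa)$ is exceptional at some $z_0$. This requires $d\ge4$ and $f'''(z_0)=0$, and $z_0$ determines $\kappa$.

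It remains to exclude $n=2$ with $d\ge4$. By Theorem 3, $u$ is radial, so

$$
u''+u'/r+g(u)=0,\qquad g(z)=f(z)-\kappa=g_dz^d+\cdots.
$$

Using this equation, write $\psi_k$ as a polynomial in $u$, $u'$ and $1/r$. Give these variables the weights $1$, $(d+1)/2$ and $0$. Then $\psi_k$ has weight at most $k(d-1)$. Its part of that weight is the one computed from the equation $u''+g_du^d=0$ on the line.

By (5) with $q=d+1\geq5$, this part becomes a nonzero multiple of $u^{k(d-1)}$ when we substitute

$$
(u')^2=-\frac{2g_d}{d+1}\,u^{d+1}. \tag{14}
$$

Consequently the $\psi_k$ are linearly independent in any expansion in which $u\to\infty$, $r$ is of order one, and (14) holds to leading order. They are also independent as polynomials. Finite order therefore gives an algebraic relation among $r$, $u$ and $u'$.

Suppose first that $u$ is transcendental over $\mathbb C(r)$. Then $u'=p(r,u)$ for an algebraic function $p$ satisfying

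$$
p_r+pp_u+p/r+g(u)=0.
$$

Expand $p=b(r)u^\mu+\cdots$ in a Puiseux series at $u=\infty$, with coefficients algebraic in $r$. If $\mu\le1$, nothing balances $g$. If $\mu>1$, the term $pp_u$ dominates $p_r+p/r$, so $2\mu-1=d$ and $\mu b^2=-g_d$. This is (14), a contradiction.

Suppose instead that $u$ is an algebraic function of $r$. Some branch of it is unbounded at a point $r_0\in\mathbb C\cup\{\infty\}$.

- If $r_0=\infty$, nothing in the equation balances $g(u)$.
- If $r_0\ne0,\infty$, then $u''\sim-g_du^d$, which again gives (14) to leading order.
- If $r_0=0$, then $u\sim br^{-\alpha}$ with $\alpha=2/(d-1)$, and $V\sim-d\alpha^2r^{-2}$. Hence $(\Delta+V)r^{-2j}\sim(4j^2-d\alpha^2)r^{-2j-2}$. Since $0<d\alpha^2<4$, each $\psi_k$ is asymptotic to a nonzero multiple of $r^{-2k}$, so the $\psi_k$ are independent.

Each case gives a contradiction. ∎

Combining Theorems 1 and 4 gives the complete answer for the standard bistable nonlinearity.

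**Corollary 2.** *Let $f(u)=u-u^3$. A nonconstant solution of (2) on a smooth bounded domain of any dimension has finitely many moving eigenvalues if and only if $n=1$ and $\kappa=0$.*

These solutions are the rescaled sn fronts of [3] and their extensions by reflection. They all have zero mass. In particular, the reduction to a finite matrix is lost at every nonconstant solution of nonzero mass.

## 5. Example: further solutions of finite order

**Every order occurs on an interval.** We use the classical Lamé polynomials [17, Chapter 23]. Fix $N\ge2$ and a modulus $k\in(0,1)$. Put $m=2N-2$ and $y=\operatorname{sn}(x,k)$ on $[-K(k),K(k)]$. Let $V=\mu-m(m+1)k^2y^2$, with $\mu$ to be chosen. We have

$$
\partial_x^2y^j=j(j-1)y^{j-2}-j^2(1+k^2)y^j+j(j+1)k^2y^{j+2}.
$$

So ${\bf 1}$ generates, under $\partial_x^2+V$, exactly the even polynomials in $y$ of degree at most $m$. These form a space of dimension $N$, and they satisfy the Neumann conditions.

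It remains to realize $V$ as $f'(u)$. Differentiating the last identity shows that the functions $y_xP(y)$, with $P$ even of degree at most $m-2$, also form an invariant space. They satisfy Dirichlet conditions and include the positive function $y_x$. The space therefore contains the principal Dirichlet eigenfunction $\chi=y_xP(y)>0$. Its zeros at the endpoints are simple, so $P>0$ on $[-1,1]$.

Choose $\mu$ so that $\chi''+V\chi=0$, and define

$$
u=\int_0^yP(\sigma)\,d\sigma,\qquad f(u)=-\chi'.
$$

Both expressions are polynomials in $y$. Hence $f$ is algebraic and is analytic near the closed range of $u$; extend it smoothly to $\mathbb R$. Since $u_x=\chi$, equation (2) holds with $\kappa=0$, and $f'(u)=V$. This solution has order $N$.

**Balls and shells occur in every dimension $n\geq2$.** Fix $r_0\ge0$. Let $y(r)$ be the radial solution of $\Delta y+y+y^2=0$ with $y(r_0)=\varepsilon$ and $y'(r_0)=0$. For small $\varepsilon>0$, the function $y/\varepsilon$ is close on bounded intervals to an oscillating solution of the linear equation. So $y'$ has a zero $r_1>r_0$.

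Let $\Omega$ be the ball $r<r_1$ if $r_0=0$, and the shell $r_0<r<r_1$ otherwise. With $V=\mu+1+y$ we find

$$
{\bf H}y=\mu y,\qquad{\bf H}(1+y)=(\mu+1)(1+y).
$$

Thus ${\bf 1}$ is a sum of two Neumann eigenfunctions.

Choose $\mu$ so that zero is the principal Dirichlet eigenvalue of $\Delta+V$ on functions of the form $\chi(r)x_1/r$. The corresponding $\chi$ is positive on $(r_0,r_1)$ and vanishes at both ends. Put $u=\int_{r_0}^r\chi$, and define $f$ on the range of $u$ by $f(u)=-\Delta u$. Since $(\Delta u)'=-V\chi$, we have $f'(u)=V$. So $f$ extends to a $C^1$ function on $\mathbb R$, and $u$ is a solution of order two.

## 6. Discussion

The reduction found in [3] depends on both the odd cubic and the absence of boundary curvature. On an interval, the cubic is singled out by the complex growth of the functions ${\bf H}^k{\bf 1}$. In higher dimensions, their Neumann conditions constrain the mean curvature of the boundary. In the plane, a spectral property of a single solution therefore forces radial symmetry, with no assumption on the sign or stability of that solution.

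The order of $u$ counts the eigenspaces that contain a function of nonzero mean. For the Dirichlet Laplacian there are always infinitely many, because ${\bf 1}$ violates the boundary condition. Steinerberger and Venkatraman [18] give a quantitative lower bound in that setting. For Neumann conditions ${\bf 1}$ lies in the domain of the operator, and the obstruction appears only for higher powers of ${\bf H}$.

Two points remain open. For $n\ge3$ we have not removed the analyticity and nondegeneracy hypotheses from Theorem 3. We also do not know whether a $C^\infty$ nonlinearity can have a nontrivial solution of finite order in any dimension $n\geq2$. By Lemmas 4 and 5 it would have to be exceptional.

## Appendix

### Derivation of Equation (13)

The $T_k$ are universal polynomials in $h$ and its derivatives, so it suffices to compute them for an analytic curve. Place the point in question at the origin, with the curve tangent to the real axis and $\Omega$ above it. Put $z=x+iy$ and $\zeta=\bar z$. Then $\Delta=4\partial_z\partial_\zeta$, and $\partial_t=i(\partial_z-\partial_\zeta)$ at the origin.

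The curve is given by $\zeta=S(z)$, where $S$ is its Schwarz function [19]. Let $\Phi'=S$ with $\Phi(0)=0$, and let $\Psi$ be the series with the conjugate coefficients. Then

$$
4W=z\zeta-\Phi(z)-\Psi(\zeta).
$$

Indeed, the right side has Laplacian $4$, vanishes at the origin, and has zero gradient on the curve.

For $k\ge4$, the only term of $(4W)^2$ that survives $\Delta^{k-1}$ is $2\Phi\Psi$. The only terms of $(4W)^3$ that survive $\Delta^k$ are $6z\zeta\Phi\Psi-3\Phi^2\Psi-3\Phi\Psi^2$. Let $a_j,b_j,\alpha_j,\beta_j$ be the $j$th derivatives at $0$ of $\Phi,\Psi,\Phi^2,\Psi^2$ respectively. Then $T_k=\frac{i}{30}\,4^{k-3}Z_k$, where

$$
Z_k=\big(30-2k(k+1)\big)(a_kb_{k-1}-a_{k-1}b_k)+\alpha_{k+1}b_k-\alpha_kb_{k+1}+a_{k+1}\beta_k-a_k\beta_{k+1}.
$$

We have $a_0=a_1=0$ and $a_2=1$. Hence $\alpha_4=6$, $\alpha_5=20a_3$ and $\alpha_6=30a_4+20a_3^2$, and likewise for the $\beta_j$.

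Let $\theta$ be the tangent angle. Along the curve, $\theta'=-h$, $S'=e^{-2i\theta}$ and $d/dz=e^{-i\theta}d/ds$. With $\eta=2ih$ this gives the recursion $a_{j+1}=a_j'+\frac j2\eta a_j$ for $j\geq2$. Thus

$$
\begin{gathered}
a_3=\eta,\qquad a_4=\eta'+\tfrac32\eta^2,\qquad a_5=\eta''+5\eta\eta'+3\eta^3,\\
a_6=\eta'''+\tfrac{15}2\eta\eta''+5(\eta')^2+\tfrac{43}2\eta^2\eta'+\tfrac{15}2\eta^4.
\end{gathered}
$$

The $b_j$ are obtained by replacing $\eta$ with $-\eta$.

For $k=4$ we find

$$
Z_4=-30(a_4b_3-a_3b_4)+6(a_5-b_5)=12\eta''+126\eta^3.
$$

For $k=5$ we have $Z_5=-30(a_5b_4-a_4b_5)+(\alpha_6b_5-a_5\beta_6)-20\eta(a_6+b_6)$, where

$$
\begin{aligned}
a_5b_4-a_4b_5&=3\eta^2\eta''-10\eta(\eta')^2+9\eta^5,\\
\alpha_6b_5-a_5\beta_6&=-130\eta^2\eta''+300\eta(\eta')^2-390\eta^5,\\
a_6+b_6&=15\eta\eta''+10(\eta')^2+15\eta^4.
\end{aligned}
$$

Therefore $Z_5=-520\eta^2\eta''+400\eta(\eta')^2-960\eta^5$. Setting $\eta=2ih$ gives (13).

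As a check, the exterior of the unit circle has $h=1$ and $W=\frac14(r^2-1)-\frac12\log r$. A direct radial computation gives $T_4=672/5$ and $T_5=16384$, in agreement with (13).
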